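\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textbf{Can the ancestral state be recovered without branch lengths? The big bang condition for general trait models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The big bang condition is known to characterize when the root value of a continuous trait can be estimated consistently, provided that all branch lengths are known and that a transform of the trait has an affine conditional mean. We remove both requirements. For a class of models that contains every regular one-dimensional diffusion without killing, the condition is necessary and sufficient for the existence of a strongly consistent estimator that uses no information about the trees except their topologies and the ages of their leaves. For ultrametric trees, the topologies are therefore enough. When the ages are also unknown, we determine exactly the topologies for which the condition remains sufficient. With known branch lengths and a one-sided Lipschitz drift, we further show that maximum likelihood is consistent precisely under the big bang condition and attains the minimax rate.

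\medskip
\noindent\textbf{Keywords:} ancestral state reconstruction, big bang condition, unknown branch lengths, reversible Markov process, maximum likelihood.
\end{abstract}

\section{Introduction}

The trait value of a common ancestor can rarely be observed, so it has to be inferred from its descendants. Descendants share part of their history, and sampling more of them need not drive the error to zero. A basic question is therefore which trees allow a \emph{consistent} estimator, and how much one has to know about the tree in order to compute it.

Under Brownian motion (BM), \citet{ane} showed that the maximum likelihood estimator (MLE) is consistent exactly when $\one^\top\V_n^{-1}\one\to\infty$, where $\V_n$ is the matrix of shared path lengths. For discrete traits, \citet{gs} treated well-spread trees. \citet{fr} then identified the decisive property of nested trees of bounded height: the \emph{big bang} condition, which asks for unboundedly many lineages arbitrarily close to the root. \citet{hd} proved that the two conditions agree for such trees. The closest result to ours is due to \citet{vu}. They established the big bang criterion for real traits that admit an injective transform with an affine conditional mean and a variance of order $t$. They found such transforms for the Ornstein--Uhlenbeck (OU), reflected Brownian motion (RBM), bounded Brownian motion (BBM) and Cox--Ingersoll--Ross (CIR) models.

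These characterizations assume that every branch length is known. \citet{vu} asked whether the big bang condition stays sufficient without this knowledge. The difficulty is that each new species contributes one observation and up to two unknown lengths. For discrete traits, \citet{hs} showed that the MLE can then be inconsistent even on star trees, and they gave a consistent alternative for such trees under additional conditions. \citet{vu} also asked whether, with known lengths, the MLE is consistent beyond BM.

We strengthen their theorem and address both questions. Theorem \ref{thm:main} shows that branch lengths can be replaced by the ages of the leaves, that is, by how long ago each was sampled. Neither the age of the root nor that of any other internal node is needed. Without the ages of the leaves, the answer depends on the topologies. For bifurcating trees, the big bang condition remains sufficient if and only if at most one of the two edges at the root is subdivided infinitely often. We verify the hypotheses for all regular one-dimensional diffusions without killing, and for multivariate and heavy-tailed models. The key fact is that the law of a reversible process at an independent random time determines its starting point, even if the distribution of that time is unknown. Finally, Theorem \ref{thm:mle} shows that the MLE has mean squared error of the optimal order $1/(\one^\top\V_n^{-1}\one)$ for a class that includes OU, RBM, BBM and the strictly positive CIR model.

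\section{Mathematical formulation}

\paragraph{Trees.}
Trees have positive branch lengths and a common root $o$ of any degree. Every other internal node has at least two children. Starting from $\T_0=\{o\}$, we obtain $\T_n$ by attaching a pendant edge, ending in leaf $n$, at a point $\gamma_n\in\T_{n-1}$ that is not a leaf. Write $|\gamma|$ for the \emph{depth} of a point, which is its distance from $o$. Let $t_i$ be the depth of leaf $i$, and let $t_{ij}$ be the depth of the most recent common ancestor of $i$ and $j$. We assume $h^*=\sup_i t_i<\infty$.

The \emph{ages} of the leaves are $a_i=h-t_i$, where $h\ge h^*$ is the unknown age of the root. If all species are extant, the trees are ultrametric and all ages are $0$. Given the sequence of rooted, leaf-labelled topologies, a \emph{choice of branch lengths} is any sequence $(\T_n)$ as above with these topologies. Let $\T_n(s)$ be the part of $\T_n$ at depth at most $s$.

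\begin{definition}[\citealp{fr}]
The big bang condition holds if, for each $s>0$, the number of leaves of $\T_n(s)$ tends to infinity.
\end{definition}

Number the edges at the root in order of appearance. When one of them is subdivided, the piece next to $o$ keeps its number. Define the \emph{basal series}
\[
L_0=\{n:\gamma_n=o\},\qquad
L_c=\{n:\gamma_n\text{ is interior to root edge $c$ of }\T_{n-1}\},\quad c\ge1.
\]
These sets depend only on the topologies. The attachment points of an infinite series lie on one path from $o$ and have nonincreasing depths. We call their limit the \emph{base} of the series.

\begin{definition}
The topologies are \emph{ambiguous} if $L_0$ is finite and at least two basal series are infinite. Otherwise they are \emph{unambiguous}.
\end{definition}

\paragraph{Models.}
The state space $\cS$ is a locally compact separable metric space. Fix compact sets $K_1\subset K_2\subset\cdots$ such that every compact subset of $\cS$ lies in one of them. The trait follows a known time-homogeneous Markov process $Y$ with right-continuous paths and transition kernels $P_t$. It starts from $\rho$ at the root, and lineages are conditionally independent after they split. Let $Y_i$ be the value at leaf $i$, and let $P_{\rho,\T}$ be the joint law of the leaf values. We use two regularity conditions.

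\begin{itemize}
\item[$(B_1)$] There is a map $\Phi:\cS\to\ell^2$ with $\E_x\|\Phi(Y(t))\|<\infty$ such that $g(t,x)=\E_x\Phi(Y(t))$ is continuous on $[0,\infty)\times\cS$. Moreover, for each $r$,
\[
\omega_r(\epsilon)=\sup_{x\in K_r}\ \sup_{0\le s\le t\le r,\ s\le\epsilon}\E_x\|g(t-s,Y(s))-g(t,x)\|^2
\]
is finite and tends to $0$ as $\epsilon\to0$.
\item[$(B_2)$] For each $s>0$, there are $x\ne y$ such that $P_s(x,\cdot)$ and $P_s(y,\cdot)$ are not mutually singular.
\end{itemize}

Lemma \ref{lem:feller} will show that weak continuity of the kernels is enough for $(B_1)$. For a compactly supported probability measure $\nu$ on $[0,\infty)$, put $G(\nu,x)=\int g(t,x)\,\nu(dt)$. Each level of knowledge about the trees has its own identifiability condition:
\begin{itemize}
\item[$(I_1)$] $g(t,x)=g(t,y)$ implies $x=y$;
\item[$(I_2)$] $g(t,x)=g(t',y)$ implies $x=y$ and $t=t'$;
\item[$(I_3)$] $G(\nu,x)=G(\nu',y)$ implies $x=y$.
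\end{itemize}

For comparison, condition $(A_1)$ of \citet{vu} requires a homeomorphism $\phi$ onto a subset of $\R$ and continuous functions $u>0$ and $v$ such that
\[
\E_x\phi(Y(t))=u(t)\phi(x)+v(t),\qquad \mathrm{Var}_x\,\phi(Y(t))\le Ct\quad(t\le h^*).
\]
Take $\cS$ to be an interval and $C$ to be locally bounded in $x$, as in all of their examples. Then $\Phi=\phi$ satisfies $(B_1)$ and $(I_1)$ for times up to $h^*$, with $\omega_r(\epsilon)=O(\epsilon)$. These are the only times used in part (a) of Theorem \ref{thm:main}. Their overlap condition $(A_2)$, applied to a single edge, gives $(B_2)$. Thus their theorem is the case $\Phi=\phi$ of part (a).

\section{A necessary and sufficient condition for consistency with unknown branch lengths}

An estimator $\hat\rho_n$ is a measurable function of $Y_1,\dots,Y_n$. In the earlier work it may depend on the sequence of trees. In parts (b) and (c) below it may depend on the sequence of topologies, and in particular on which basal series are infinite. It is not given the branch lengths, nor any bound on the height.

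\begin{definition}
An estimator is \emph{consistent} if $\hat\rho_n\to\rho$ in probability for every $\rho\in\cS$. It is \emph{strongly consistent} if the convergence is almost sure.
\end{definition}

\begin{theorem}\label{thm:main}
Assume $(B_1)$ and $(B_2)$. If the big bang condition fails, then no estimator is consistent, even with known branch lengths. In the other direction, the following hold.
\begin{enumerate}
\item[(a)] Assume $(I_1)$. If the branch lengths are known and satisfy the big bang condition, there is a strongly consistent estimator.
\item[(b)] Assume $(I_2)$. For every sequence of topologies there is a single estimator, computed from the values and ages of the leaves, that is strongly consistent for every choice of branch lengths satisfying the big bang condition.
\item[(c)] Assume $(I_3)$, and assume that the laws $P_t(x,\cdot)$, $t>0$, $x\in\cS$, are mutually absolutely continuous and are not point masses. There is a single estimator, computed from the leaf values alone, that is consistent for every choice of branch lengths satisfying the big bang condition if and only if the topologies are unambiguous. In that case it can be chosen strongly consistent.
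\end{enumerate}
\end{theorem}

Section \ref{sec:nec} proves the two impossibility statements, and Section \ref{sec:suf} constructs the estimators. Both rely on the following reformulation.

\begin{lemma}\label{lem:tree}
The big bang condition holds if and only if some infinite basal series has base $o$. If it fails, there are $s>0$ and $k$ such that, for all large $n$, $\T_n(s)$ is a star with $k$ edges of length $s$.
\end{lemma}

\begin{proof}
The number of leaves of $\T_n(s)$ never decreases, and it increases whenever $|\gamma_n|<s$. Hence an infinite series with base $o$ gives the big bang condition.

Suppose that there is no such series. Then $L_0$ is finite, so the number of root edges is eventually a constant $k$. The length of root edge $c$ is eventually constant if $L_c$ is finite. Otherwise it decreases to the positive depth of the base of $L_c$. Any $s$ below these $k$ limits has the stated property, and the big bang condition fails.
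\end{proof}

\subsection{Necessary conditions}\label{sec:nec}

The necessity of the big bang condition follows by the argument of \citet{fr} and \citet{vu}. Suppose that it fails. Take $s,k$ from Lemma \ref{lem:tree} and $x,y$ from $(B_2)$. The leaf values depend on the root only through the $k$ independent values at depth $s$. For large $n$, the total variation distance therefore satisfies
\[
d_{\rm TV}(P_{x,\T_n},P_{y,\T_n})\le1-\bigl[1-d_{\rm TV}(P_s(x,\cdot),P_s(y,\cdot))\bigr]^k<1.
\]
A consistent estimator would force the left side to tend to $1$.

The second obstruction arises only with unknown lengths.

\begin{theorem}\label{thm:amb}
Suppose that the laws $P_t(x,\cdot)$, $t>0$, $x\in\cS$, are mutually absolutely continuous and are not point masses. If the topologies are ambiguous, there are two choices of branch lengths, both satisfying the big bang condition, such that no estimator computed from the leaf values is consistent for both.
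\end{theorem}

\begin{proof}
Let $k$ be the eventual number of root edges, and renumber them so that $L_1$ and $L_2$ are infinite. Start from any choice of lengths, and contract the segments joining $o$ to the bases of $L_1$ and $L_2$. Each segment is a proper initial part of the corresponding root edge in every tree that has this edge. The topologies are therefore unchanged, and both bases now equal $o$.

For $q\in\{1,2\}$, form $(\T_n^{(q)})$ by inserting a segment of length $1$ at the start of every root edge except edge $q$. By Lemma \ref{lem:tree}, both sequences satisfy the big bang condition. Let $Z_q$ be the root value and, for $c\ne q$, let $Z_c$ be the value at the far end of the segment inserted in edge $c$.

Draw the root value from $\pi=P_1(x_0,\cdot)$, where $x_0$ is fixed. Let $Q_q$ be the resulting joint law of $(Z_1,\dots,Z_k)$ and $(Y_i)_{i\ge1}$. For both values of $q$, the law of $(Z_1,\dots,Z_k)$ is equivalent to $\pi^{\otimes k}$. The conditional law of the leaf values given this vector does not depend on $q$. Hence $Q_1$ and $Q_2$ are equivalent.

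Suppose that $\hat\rho_n$ is consistent for both sequences. By dominated convergence, $\hat\rho_n\to Z_q$ in $Q_q$-probability. Equivalent measures have the same limits in probability, so $Z_1=Z_2$ almost surely. Then $\pi\otimes\pi$ is carried by the diagonal, and $\pi$ is a point mass. This is a contradiction.
\end{proof}

\subsection{Sufficient conditions}\label{sec:suf}

We begin with a variance bound of the kind used by \citet{gs}, \citet{fr} and \citet{vu}. Replacing $\Phi(Y_i)$ by $g(a_i,Y_i)$ is an averaged form of the stretching of pendant edges in \citet{fr}.

\begin{lemma}\label{lem:var}
Assume $(B_1)$. Consider a tree with $N$ leaves and root value $x\in K_r$. Let $a_i\ge0$ satisfy $t_i+a_i\le r$, and suppose that $t_{ij}\le\epsilon$ for $i\ne j$. Then
\[
\E\Bigl\|\frac1N\sum_{i=1}^N\bigl[g(a_i,Y_i)-g(t_i+a_i,x)\bigr]\Bigr\|^2\le\frac{\omega_r(r)}N+\omega_r(\epsilon).
\]
\end{lemma}

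\begin{proof}
Let $D_i$ be the $i$th summand, so that $\E\|D_i\|^2\le\omega_r(r)$. For $i\ne j$, let $Z$ be the value at the most recent common ancestor of $i$ and $j$. Given $Z$, the vectors $D_i$ and $D_j$ are independent, and
\[
\E[D_i\mid Z]=g(t_i+a_i-t_{ij},Z)-g(t_i+a_i,x).
\]
The Cauchy--Schwarz inequality gives $\E\langle D_i,D_j\rangle\le\omega_r(\epsilon)$. Now expand the square.
\end{proof}

We next recover the value at the base of an infinite series. The attachment points may approach the base arbitrarily slowly, so we cannot tell when they are close to it. However, among sufficiently many consecutive blocks of leaves, one must attach within a short time interval and hence span nearly a star tree. The estimator searches over the blocks. It treats the unknown leaf depths through a mixing distribution, an idea that goes back to \citet{kw} and is raised for this problem by \citet{hs}.

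Fix an infinite series and relabel its members $1,2,\dots$ in order. For $m\ge1$, choose $\epsilon_m>0$ and positive integers $M_m,N_m$, depending only on the model, such that
\begin{equation}\label{eq:tuning}
\omega_m(\epsilon_m)\le m^{-4},\qquad M_m\ge m/\epsilon_m,\qquad N_m\ge m^4M_m\,\omega_m(m).
\end{equation}
Divide the series into successive \emph{stages}. Stage $m$ consists of $M_m$ blocks, each of $N_m$ consecutive members. There are two versions of the construction.
\begin{itemize}
\item \emph{With ages.} Let $a_k$ be the age of leaf $k$, and let $\mathcal M_r$ be the set of point masses $\delta_t$ with $t\in[0,r]$.
\item \emph{Without ages.} Put $a_k=0$, and let $\mathcal M_r$ be the set of all probability measures on $[0,r]$.
\end{itemize}
Give $\mathcal M_r$ the weak topology. The sets $\Theta_r=\mathcal M_r\times K_r$ are compact, metrizable and increasing, and $G$ is continuous on each of them.

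For a block $J$, put $W_J=|J|^{-1}\sum_{k\in J}g(a_k,Y_k)$. Let $r_m$ be the least $r$ for which some $\theta\in\Theta_r$ satisfies
\begin{equation}\label{eq:fit}
\|W_J-G(\theta)\|<1/m\quad\text{for some block $J$ of stage $m$}.
\end{equation}
Let $\hat\theta_m=(\hat\nu_m,\hat x_m)$ be the first solution of \eqref{eq:fit} in a fixed dense sequence of $\Theta_{r_m}$. If there is no such $r$, use a default value. This choice is measurable.

\begin{theorem}\label{thm:base}
Assume $(B_1)$. Let the base of the series have depth $d$ and trait value $Z$. With ages and under $(I_2)$, we have $\hat\theta_m\to(\delta_{h-d},Z)$ almost surely. Without ages and under $(I_3)$, we have $\hat x_m\to Z$ almost surely.
\end{theorem}

\begin{proof}
Let $s_k=|\gamma_k|$, and let $Z_k$ be the value at $\gamma_k$. Put $\tau_k=t_k+a_k$ and $H=\sup_k\tau_k<\infty$. With ages, $\tau_k=h$ for every $k$. Since $s_k\downarrow d$, right-continuity gives $Z_k\to Z$. So there is a finite random integer $r^*\ge H$ such that $K_{r^*}$ contains $Z$ and all $Z_k$. Write $\nu_{J,s}$ for the empirical measure of $(\tau_k-s)_{k\in J}$. With ages it is the point mass $\delta_{h-s}$. Throughout, let $m\ge H$.

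\emph{Step 1: $r_m$ is eventually bounded.}
The depths $s_k$ are nonincreasing and lie in $[0,m]$. By \eqref{eq:tuning}, some nonrandom block $J$ of stage $m$ satisfies $s_{\min J}-s_{\max J}\le\epsilon_m$. Put $l=\max J$. The most recent common ancestor of members $k<k'$ is $\gamma_{k'}$. Hence, in the subtree rooted at $\gamma_l$ and spanned by $J$, any two leaves share a path of length at most $\epsilon_m$. Apply Lemma \ref{lem:var} conditionally on $Z_l$, and then Chebyshev's inequality:
\[
\Pr\bigl(Z_l\in K_m,\ \|W_J-G(\nu_{J,s_l},Z_l)\|\ge1/m\bigr)\le2m^{-2}.
\]
We have $(\nu_{J,s_l},Z_l)\in\Theta_{r^*}$. By the Borel--Cantelli lemma, almost surely $r_m\le r^*$ for all large $m$.

\emph{Step 2: every block approximates the base.}
Condition on the process along the path from $o$ to $\gamma_1$. The paths from $\gamma_k$ to leaf $k$, without their initial points, are disjoint from this path and from each other. The vectors $g(a_k,Y_k)$ are therefore conditionally independent, with means $g(\tau_k-s_k,Z_k)$. Let $\widetilde W_J$ be the average of these means over $J$. On the event that all $Z_k$ lie in $K_m$, each conditional variance is at most $\omega_m(m)$. Taking maxima over the blocks of stage $m$, we get
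\[
\Pr\Bigl(Z_k\in K_m\ \forall k,\ \max_J\|W_J-\widetilde W_J\|\ge\frac1m\Bigr)\le\frac{M_m m^2\omega_m(m)}{N_m}\le m^{-2}.
\]
Uniform continuity of $g$ on $[0,r^*]\times K_{r^*}$ gives $\|g(\tau_k-s_k,Z_k)-g(\tau_k-d,Z)\|\to0$. Another use of Borel--Cantelli yields
\begin{equation}\label{eq:all}
\max_J\|W_J-G(\nu_{J,d},Z)\|\to0\quad\text{almost surely}.
\end{equation}

\emph{Step 3: identification of the limit.}
Fix an outcome for which Step 1 and \eqref{eq:all} hold. For large $m$, let $J_m$ be a block for which $\hat\theta_m$ satisfies \eqref{eq:fit}. Then $\hat\theta_m$ and $(\nu_{J_m,d},Z)$ lie in $\Theta_{r^*}$, and
\[
\|G(\hat\theta_m)-G(\nu_{J_m,d},Z)\|\to0.
\]
By compactness, each limit point $(\nu',x')$ of $(\hat\theta_m)$ satisfies $G(\nu',x')=G(\nu,Z)$ for some $\nu\in\mathcal M_{r^*}$. Without ages, $(I_3)$ gives $x'=Z$. With ages, $\nu=\delta_{h-d}$ and $\nu'$ is a point mass, so $(I_2)$ gives $(\nu',x')=(\delta_{h-d},Z)$.
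\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to construct the estimators. For each series, use the last stage whose leaves all belong to $\T_n$.

(c) If no series is infinite, no choice of lengths satisfies the big bang condition and there is nothing to prove. Otherwise use $L_0$ if it is infinite, and the unique infinite series if it is not. Under the big bang condition, this series has base $o$ by Lemma \ref{lem:tree}. Theorem \ref{thm:base} gives $\hat x_m\to\rho$ almost surely.

(b) If $L_0$ is infinite, apply the version with ages to it. Otherwise there are finitely many infinite series. Apply the version with ages to each of them, obtaining pairs $(\delta_{\hat t},\hat x)$, and report the $\hat x$ with the largest $\hat t$. For a series whose base has depth $d$, we have $\hat t\to h-d$. By Lemma \ref{lem:tree}, at least one series has $d=0$. So eventually only series with $d=0$ are selected, and $\hat x\to\rho$ almost surely for each of them.

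(a) Put $a_i=h^*-t_i$ and $\mathcal M_r=\{\delta_{h^*}\}$. Take an infinite series with base $o$. Let stage $m$ be a single block $J$ of $N_m$ members attached at depth at most $\epsilon_m$, and define $\hat\theta_m$ by \eqref{eq:fit}. Lemma \ref{lem:var}, applied at the root, and Borel--Cantelli give $\|W_J-g(h^*,\rho)\|<1/m$ for all large $m$. Hence $\hat x_m$ stays in a compact set and $g(h^*,\hat x_m)\to g(h^*,\rho)$. By $(I_1)$, $\hat x_m\to\rho$ almost surely.
\end{proof}

\section{Consistency and optimality of the maximum likelihood estimator}

In this section the branch lengths are known. We assume that, after a monotone change of scale, the model satisfies the following condition.
\begin{itemize}
\item[$(D)$] $\cS$ is a nondegenerate interval and $dY=b(Y)\,dt+dB$, where $B$ is a standard BM. Endpoints that belong to $\cS$ reflect instantaneously, and the other endpoints are never reached. The drift $b$ is Lipschitz on every closed interval of $\R$, bounded or not, that is contained in $\cS$. For some $\kappa\ge0$, we have $b(y)-b(x)\le\kappa(y-x)$ whenever $x<y$.
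\end{itemize}
Such an equation has a unique strong solution. For a tree $\T$, let $\V=(t_{ij})$ with $t_{ii}=t_i$, and put $R=R(\T)=1/(\one^\top\V^{-1}\one)$. We will see that the likelihood has a version that is continuous on the closure of $\cS$ and attains its maximum. A continuous version is unique up to a null set. The MLE $\hat\rho_{\rm ML}$ is any measurable maximizer.

\begin{theorem}\label{thm:mle}
Assume $(D)$. Let $H>0$, and let $K$ be a nondegenerate compact interval in the interior of $\cS$. There are $c,C>0$, depending only on the model, $H$ and $K$, such that every tree $\T$ of height at most $H$ satisfies
\begin{gather}
\sup_{\rho\in K}P_{\rho,\T}\bigl(|\hat\rho_{\rm ML}-\rho|\ge u\sqrt R\bigr)\le Ce^{-cu^2}\quad(u>0),\label{eq:upper}\\
\inf_{\hat\rho}\sup_{\rho\in K}\E_\rho(\hat\rho-\rho)^2\ge cR.\label{eq:lower}
\end{gather}
For any sequence of trees of bounded height, nested or not, the following are equivalent: a consistent estimator exists; the MLE is consistent; $R(\T_n)\to0$. For nested trees, they are also equivalent to the big bang condition.
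\end{theorem}

View the edges as resistors, with resistance equal to length, and ground the leaves. Let $j\ge0$ be the unit current flow from the root, and let $w_i$ be the current at leaf $i$. Then $\sum_iw_i=1$, and $j(\gamma)$ is the sum of $w_i$ over the leaves descending from $\gamma$. The voltage drop $\int_{[o,i]}j=(\V w)_i$ does not depend on $i$. It follows that $\V w=R\one$, and so
\begin{equation}\label{eq:flow}
\int_{[o,i]}j=R\le H,\qquad\int_\T j^2=w^\top\V w=R.
\end{equation}
Weighting leaves by this current is a device used by \citet{ekps}.

We generate the trait from independent BMs on the edges. Listing the edges with ancestors first joins these into one BM $B$. Let $Y$ and $Y'$ be solutions driven by $B$ and $B+\int f$. Along a path from the root, $D=Y'-Y$ is continuous and of finite variation, and reflection can only reduce $|D|$. Hence
\begin{equation}\label{eq:gap}
d|D|\le\bigl(\kappa|D|+\sgn(D)f\bigr)\,dt.
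\end{equation}
Put $\Lambda=e^{\kappa H}$. When $f=0$, solutions that meet stay together. They therefore keep their order, and their distance grows by a factor of at most $\Lambda$.

\begin{lemma}\label{lem:kl}
The laws $P_{x,\T}$, $x\in\cS$, are equivalent, and their Kullback--Leibler divergences satisfy
\[
\mathrm{KL}(P_{x,\T}\,\|\,P_{y,\T})\le\frac{\Lambda^2(x-y)^2}{2R}.
\]
\end{lemma}

\begin{proof}
We adapt the coupling by change of measure of \citet{atw} to the tree. Start $Y$ from $x$ and $Y'$ from $y$. Along each path from the root, use
\[
f(\gamma)=-(y-x)\,e^{\kappa|\gamma|}j(\gamma)/R
\]
until the solutions meet, and $f=0$ afterwards. Before they meet, \eqref{eq:gap} gives $d(e^{-\kappa t}|D|)\le-|y-x|(j/R)\,dt$. By \eqref{eq:flow}, they agree at every leaf.

The drift $f$ is bounded and adapted. By Girsanov's theorem, $B+\int f$ is a BM under a measure $Q$ equivalent to the original measure $P$, and
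\[
\mathrm{KL}(P\,\|\,Q)=\frac12\,\E\int_\T f^2\le\frac{\Lambda^2(x-y)^2}{2R}.
\]
The common vector of leaf values has law $P_{x,\T}$ under $P$ and law $P_{y,\T}$ under $Q$. Passing to this vector cannot increase the divergence.
\end{proof}

Fix $\rho\in K$, and put $\xi(x)=(dP_{x,\T}/dP_{\rho,\T})^{1/2}$. The constants $c,C$ may change from line to line.

\begin{lemma}\label{lem:aff}
For all $x\in\cS$, we have $\E_\rho\xi(x)\le Ce^{-c(x-\rho)^2/R}$.
\end{lemma}

\begin{proof}
We use Gaussian concentration in the following form \citep[Section 4.5]{bog}. Suppose that $F$ is measurable and that, for each deterministic $f\in L^2$, we have $|F(B+\int f)-F(B)|\le\Gamma\|f\|_2$ almost surely. Then $F$ is integrable and $\Pr(|F-\E F|\ge z)\le2e^{-c_0z^2/\Gamma^2}$, with an absolute constant $c_0>0$.

Let $W=\sum_iw_iY_i$. For two solutions with the same root value, \eqref{eq:gap} gives $|Y_i'-Y_i|\le\Lambda\int_{[o,i]}|f|$. By \eqref{eq:flow}, $|W'-W|\le\Lambda\int_\T j|f|\le\Lambda\sqrt R\,\|f\|_2$. Thus
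\begin{equation}\label{eq:conc}
P_{x,\T}(|W-\E_xW|\ge z)\le2e^{-cz^2/R}\qquad(x\in\cS,\ z>0).
\end{equation}

The function $e_t(x)=\E_xY(t)$ is nondecreasing in $x$. We claim that
\begin{equation}\label{eq:sep}
|e_t(x)-e_t(\rho)|\ge c|x-\rho|\qquad(x\in\cS,\ t\le H).
\end{equation}
Let $\cS_\eta$ be the set of states at distance at least $\eta$ from each finite endpoint. Fix $\eta>0$ with $K\subset\cS_{4\eta}$, and let $\kappa'$ be a Lipschitz constant of $b$ on $\cS_\eta$. A path started in $\cS_{3\eta}$ stays in $\cS_{2\eta}$ up to time $H$ with probability at least some $\beta>0$. This is trivial for $\cS=\R$, and it follows from Girsanov's theorem for bounded $\cS$. For a half-line, order preservation reduces it to a start at the endpoint of $\cS_{3\eta}$, and Girsanov's theorem applies on a bounded neighbourhood of that point.

Take $y<y'$ in $\cS_{3\eta}$ with $y'-y\le\eta/\Lambda$, and drive the two solutions by the same BM. Their difference always lies in $[0,\eta]$. With probability at least $\beta$ both stay in $\cS_\eta$, and then the difference is at least $e^{-\kappa'H}(y'-y)$. Hence
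\[
e_t(y')-e_t(y)\ge\beta e^{-\kappa'H}(y'-y).
\]
By addition, this holds for all $y<y'$ in $\cS_{3\eta}$. For $x\notin\cS_{3\eta}$, the nearest point $x'$ of $\cS_{3\eta}$ lies between $x$ and $\rho$ and satisfies $|x'-\rho|\ge|x-\rho|/4$. Monotonicity now gives \eqref{eq:sep}.

Since the weights are nonnegative, $|\E_xW-\E_\rho W|\ge c|x-\rho|$. Let $\mathcal A$ be the event that $W$ is closer to $\E_xW$ than to $\E_\rho W$. By Cauchy--Schwarz, $\E_\rho\xi(x)\le P_{\rho,\T}(\mathcal A)^{1/2}+P_{x,\T}(\mathcal A^c)^{1/2}$. Now apply \eqref{eq:conc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
We combine the two lemmas in the manner of \citet{ih}. The squared Hellinger distance is at most the divergence. By Lemma \ref{lem:kl}, the map $x\mapsto\xi(x)\in L^2(P_{\rho,\T})$ is therefore Lipschitz with constant $\Lambda/\sqrt{2R}$. A Lipschitz curve in a Hilbert space is the integral of its derivative. By Fubini's theorem, $\xi$ has a version that is absolutely continuous on bounded intervals, up to the finite endpoints of $\cS$, with $\E_\rho\xi'(x)^2\le\Lambda^2/(2R)$ for almost every $x$.

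Let $z=\rho+u\sqrt R$, and suppose that $z$ is in the closure of $\cS$. Then
\[
\sup_{x\ge z}\xi(x)^{3/2}\le\xi(z)^{3/2}+\frac32\int_{\cS\cap[z,\infty)}\xi(x)^{1/2}|\xi'(x)|\,dx.
\]
Using Cauchy--Schwarz, $\E_\rho\xi(z)^2=1$ and Lemma \ref{lem:aff}, we obtain
\[
\E_\rho\sup_{x\ge z}\xi(x)^{3/2}\le(\E_\rho\xi(z))^{1/2}+\frac C{\sqrt R}\int_{\cS\cap[z,\infty)}(\E_\rho\xi(x))^{1/2}\,dx\le Ce^{-cu^2}.
\]
The same argument applies to the left of $\rho$. By Markov's inequality, with probability at least $1-Ce^{-cu^2}$ we have $\xi(x)<1=\xi(\rho)$ whenever $|x-\rho|\ge u\sqrt R$. This proves \eqref{eq:upper}. Letting $u\to\infty$ also shows that a maximizer exists almost surely.

By Lemma \ref{lem:kl} and Pinsker's inequality, $d_{\rm TV}(P_{x,\T},P_{y,\T})\le1/2$ if $|x-y|\le\sqrt R/\Lambda$. Under one of these two root values, any estimator then errs by at least $|x-y|/2$ with probability at least $1/4$. As $R\le H$, we can find such points in $K$ at distance $c\sqrt R$, which proves \eqref{eq:lower}. If $R(\T_n)\not\to0$, one pair $x\ne y$ serves along a subsequence, so no estimator is consistent.

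If $R(\T_n)\to0$, then \eqref{eq:upper} gives consistency at interior points. Let $\rho$ be a reflecting endpoint and let $\epsilon>0$ be small. Compare with the interior point at distance $\epsilon/2$ from $\rho$. By monotonicity, \eqref{eq:sep} holds for $|x-\rho|\ge\epsilon$, with a constant depending on $\epsilon$. The argument above with $u=\epsilon/\sqrt R$ then gives consistency at $\rho$. Finally, for nested trees of bounded height, $R(\T_n)\to0$ is equivalent to the big bang condition by \citet[Theorem 1]{hd}.
\end{proof}

\section{Applications}

We first verify the hypotheses of Theorem \ref{thm:main} for a general class of reversible models, and then turn to particular families.

\subsection{Reversible models}

Call a model \emph{weakly continuous} if $(t,x)\mapsto P_t(x,\cdot)$ is continuous on $[0,\infty)\times\cS$ for weak convergence. Choose continuous functions $f_k:\cS\to[-1,1]$, $k\ge1$, whose integrals determine a probability measure on $\cS$. From now on, put $\Phi=(2^{-k}f_k)_{k\ge1}$.

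\begin{lemma}\label{lem:feller}
Every weakly continuous model satisfies $(B_1)$. Moreover, $G(\nu,x)=G(\nu',y)$ if and only if
\begin{equation}\label{eq:mix}
\int P_t(x,\cdot)\,\nu(dt)=\int P_t(y,\cdot)\,\nu'(dt).
\end{equation}
\end{lemma}

\begin{proof}
The function $g$ is bounded and continuous. Let $x_k\to x$, $t_k\to t$ and $s_k\to0$, with $s_k\le t_k$. Then $P_{s_k}(x_k,\cdot)\to\delta_x$, so $\E_{x_k}\|g(t_k-s_k,Y(s_k))-g(t_k,x_k)\|^2\to0$. Compactness gives $\omega_r(\epsilon)\to0$. The last assertion follows from the choice of the $f_k$.
\end{proof}

For these models, neither $(I_1)$ nor $(I_3)$ can be weakened. If $(I_1)$ fails at time $t$, two root values give the same data on stars with edges of length $t$. If $(I_3)$ fails, they give the same data on stars whose edge lengths are $1$ plus independent draws from $\nu$ and $\nu'$, respectively.

Consider the following condition.
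\begin{itemize}
\item[$(Rev)$] The model is weakly continuous and $\cS$ has at least two points. There is a Radon measure $\mu$ such that $P_t(x,dy)=p_t(x,y)\mu(dy)$ for $t>0$, where each $p_t$ is positive, continuous and symmetric. For $x\ne y$, we have $\liminf_{t\to0}p_t(x,y)=0$.
\end{itemize}

\begin{theorem}\label{thm:rev}
Under $(Rev)$, all hypotheses of all three parts of Theorem \ref{thm:main} hold.
\end{theorem}

\begin{proof}
Lemma \ref{lem:feller} gives $(B_1)$. Continuity at $t=0$ implies that $\mu$ charges every nonempty open set. So the laws $P_t(x,\cdot)$, $t>0$, are equivalent and are not point masses, and $(B_2)$ holds. Since $(I_3)$ implies $(I_1)$, it remains to prove $(I_3)$ and $(I_2)$.

The $P_t$ are self-adjoint contractions of $L^2(\mu)$. For continuous $f$ with compact support, $\|P_tf-f\|^2\le2\|f\|^2-2\langle P_tf,f\rangle\to0$ as $t\to0$. Hence $P_t=e^{-tA}$ for a self-adjoint operator $A\ge0$. Let $\Pi$ be its spectral measure.

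Put $k_\epsilon^x=p_\epsilon(x,\cdot)$. For each $x$, the Chapman--Kolmogorov identity for the densities holds for $\mu$-almost every $y$, and so on a dense set. By Fatou's lemma,
\begin{equation}\label{eq:ck}
0<\int k_\epsilon^xk_\epsilon^y\,d\mu\le p_{2\epsilon}(x,y)\qquad\text{for all }x,y.
\end{equation}
In particular, $k_\epsilon^x\in L^2(\mu)$, and $e^{-tA}k_\epsilon^x=k_{\epsilon+t}^x$.

Assume \eqref{eq:mix}. Let $F$ and $\widetilde F$ be the Laplace transforms of $\nu$ and $\nu'$. Both are bounded and strictly positive on $[0,\infty)$. Running both sides of \eqref{eq:mix} for a further time $\epsilon\in(0,1)$ gives
\[
F(A)k_\epsilon^x=\widetilde F(A)k_\epsilon^y.
\]
Consider the finite signed measure $\zeta(U)=\langle\Pi(U)k_\epsilon^x,k_\epsilon^y\rangle$. For every Borel set $U$,
\[
\int_U\widetilde F\,d\zeta=\langle\Pi(U)k_\epsilon^x,\widetilde F(A)k_\epsilon^y\rangle=\langle\Pi(U)k_\epsilon^x,F(A)k_\epsilon^x\rangle\ge0.
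\]
Since $\widetilde F>0$, the measure $\zeta$ is nonnegative. By \eqref{eq:ck},
\[
p_{2\epsilon}(x,y)\ge\int\zeta(d\lambda)\ge\int e^{-2(1-\epsilon)\lambda}\zeta(d\lambda)=\langle k_1^x,k_1^y\rangle>0.
\]
The right side does not depend on $\epsilon$. The last requirement in $(Rev)$ forces $x=y$, which proves $(I_3)$.

Now suppose that $P_t(x,\cdot)=P_{t'}(y,\cdot)$. We have just shown that $x=y$. If $t\ne t'$, then $(e^{-tA}-e^{-t'A})k_\epsilon^x=0$ implies $k_\epsilon^x\in\ker A$ for every $\epsilon>0$. So $P_s(x,\cdot)$ is the same for all $s>0$. By continuity it equals $\delta_x$, which is impossible. This proves $(I_2)$.
\end{proof}

\subsection{One-dimensional diffusions}

By a \emph{regular diffusion} we mean a strong Markov process on a nondegenerate interval that has continuous paths and infinite lifetime, and that reaches each state from each other state with positive probability. No smoothness or moment condition is imposed.

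\begin{theorem}\label{thm:diff}
Every regular diffusion satisfies $(Rev)$. Hence all conclusions of Theorem \ref{thm:main} hold for it.
\end{theorem}

\begin{proof}
We use two classical facts; see \citet[Section 4.11]{im} and \citet[Chapter II]{bs}. First, with respect to the speed measure $\mu$, which is Radon and has full support, there is a positive, symmetric transition density that is jointly continuous in $(t,x,y)$ for $t>0$. Second, for $\lambda>0$ and $x\le y$,
\[
U_\lambda(x,y):=\int_0^\infty e^{-\lambda t}p_t(x,y)\,dt=\psi_\lambda(x)\varphi_\lambda(y),
\]
where $\psi_\lambda$ and $\varphi_\lambda$ are positive and $\psi_\lambda$ is increasing.

Scheff\'e's lemma gives weak continuity at positive times. Let $x_k\to x$ and $t_k\to0$, and take states $z>z'>x$. For large $k$, a path from $x_k$ must pass through $z'$ to reach $z$. So $P_{t_k}(x_k,[z,\infty))$ is at most the probability of reaching $z$ from $z'$ by time $t_k$, which tends to $0$. The same holds to the left of $x$. This proves weak continuity at time $0$.

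Finally, let $x<y$ and $J=(x,(x+y)/2)$. Since $\psi_\lambda$ increases,
\[
\mu(J)\,\lambda U_\lambda(x,y)\le\lambda\int_JU_\lambda(z,y)\,\mu(dz)=\int_0^\infty\lambda e^{-\lambda t}P_t(y,J)\,dt.
\]
The right side tends to $0$ as $\lambda\to\infty$, because $P_t(y,J)\to0$ as $t\to0$. Thus $\lambda U_\lambda(x,y)\to0$, which implies $\liminf_{t\to0}p_t(x,y)=0$.
\end{proof}

\subsection{The OU, RBM, BBM and CIR models}

The BM, OU, RBM and BBM models are regular diffusions. So is the landscape model of \citet{boucher}, in which a smooth drift acts between two reflecting bounds. After a linear rescaling, each has unit noise and a Lipschitz drift, and so satisfies $(D)$. Both Theorem \ref{thm:main} and Theorem \ref{thm:mle} apply to these models.

The CIR process $dY=\alpha(\bar y-Y)\,dt+\sigma\sqrt Y\,dB$, with positive parameters, is regular on $(0,\infty)$ if $2\alpha\bar y\ge\sigma^2$ and on $[0,\infty)$ otherwise. Theorem \ref{thm:main} applies in both cases. In the first case, It\^o's formula shows that $2\sqrt Y/\sigma$ has unit noise and drift
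\[
b(x)=\Bigl(\frac{2\alpha\bar y}{\sigma^2}-\frac12\Bigr)\frac1x-\frac{\alpha x}2.
\]
This function is decreasing, and it is Lipschitz on $[\eta,\infty)$ for each $\eta>0$. So $(D)$ holds and Theorem \ref{thm:mle} applies too.

\subsection{Multivariate, heavy-tailed and discrete traits}

Consider a nonexplosive BM with a smooth gradient drift on $\R^d$, or on a connected Riemannian manifold such as a sphere. Its heat kernel with respect to the weighted volume is positive, smooth and symmetric, and it tends to $0$ off the diagonal as $t\to0$. Also, $P_tf\to f$ locally uniformly for bounded continuous $f$ \citep[Chapters 7--9]{gri}. Hence $(Rev)$ holds. In dimension two or more there is no continuous injection into $\R$, so these models cannot satisfy $(A_1)$.

The symmetric stable model of \citet{em}, with index $\alpha\in(0,2)$, is weakly continuous. It has positive, continuous, symmetric densities with $p_t(x,y)\le Ct|x-y|^{-1-\alpha}$ \citep{bg}. It therefore satisfies $(Rev)$, although its variance is infinite. So does every irreducible reversible chain on a finite set of at least two states, with $\mu$ its stationary distribution. All parts of Theorem \ref{thm:main} apply to these three families.

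\section{Discussion and Conclusion}

For the reversible models above, the question of \citet{vu} about unknown branch lengths has a complete answer. The big bang condition is sufficient when the ages of the leaves are known, and in particular for ultrametric trees. Without the ages, it is sufficient exactly for unambiguous topologies. The only obstruction is that two basal series reveal two ancestral values, and nothing indicates which is the older.

Unknown rates of evolution can be absorbed into the branch lengths. Part (b) of Theorem \ref{thm:main} thus allows an unknown overall rate on ultrametric trees, such as the variance parameter of RBM or BBM. Part (c) allows unknown rates that vary over the tree between two positive constants.

Some limitations remain. The other parameters of the model are assumed known. The estimators of Section \ref{sec:suf} discard many leaves, and we give no rate for them. The optimal rate in Theorem \ref{thm:mle} requires known lengths and condition $(D)$, which excludes the CIR model with $2\alpha\bar y<\sigma^2$. It would be of interest to know whether the order $1/(\one^\top\V_n^{-1}\one)$ can be attained when the branch lengths are unknown.

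\end{document}
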